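# When Does the Order of a Curriculum Help? Minimax Rates for Nonconvex Lipschitz Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum supplies three things at once: auxiliary data, a division of that data into tasks, and an order. We determine what each is worth. We consider $T$ nonconvex $\rho$-Lipschitz tasks in dimension $m$ that satisfy the $(r,\alpha)$ condition of Arora, Wang and Zhang on their $\epsilon$-optimal sets, with $\alpha$ fixed. Let $n=(\rho r/\epsilon)^2$. If the population risks are weakly convex at the scale of one step, the minimax sample complexity is $mT^2n$ from the target alone, $\min\{m,Tn\}T^2n$ with shuffled auxiliary data, $T^2n$ with the tasks in unknown order, and $Tn$ with the order. Without weak convexity, the four rates are $mT^2n$, $mT^2n$, $(m+T)Tn$ and $mTn$. All eight rates are tight up to logarithmic factors once $T$, $n$ and $m/\log T$ exceed a constant. The main step is an algorithm that follows a curriculum hidden in an unordered pool of tasks. In the weakly convex case it attains the optimal rate in quasi-polynomial time, and comes within a factor $T^\xi$ of it in polynomial time for every fixed $\xi>0$.

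## 1 Introduction

Curriculum learning [Bengio et al., 2009] reaches a difficult target through a sequence of intermediate tasks. When it succeeds, it is often unclear what deserves the credit. The order may matter, or it may be enough that the intermediate data were present. Experiments find little benefit from ordering in many standard settings [Wu et al., 2021], and Medvedev et al. [2026] argue that the training distribution is the essential factor. On the other side, Abbe et al. [2023] prove an advantage of ordering for gradient descent on parities.

Arora et al. [2025] proposed a general model of a good curriculum. Their $(r,\alpha)$ condition asks that every accurate predictor for one task lie within distance $r$ of a more accurate predictor for the next. They bound the sample complexity of a learner that is given the order, and ask how the condition could guide data-driven curricula. Their results do not say whether the bounds are optimal, or whether the order is needed.

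The closest work on unknown task structure relates each source directly to the target. Xu and Tewari [2022] and Cohen et al. [2024] compare oracle and adaptive source selection in linear regression and mean estimation. Hanneke and Kpotufe [2022] and Chakraborty and Maity [2026] study the cost of not knowing which sources are relevant. In a chain, however, an early task may be far from the target and useful only through its successors. Pentina et al. [2015] choose such a chain using a generalization bound. Analyses of continuation methods take the chain as given [Gargiani et al., 2020].

We compare four levels of information in the model of Arora et al., against all learners. Table 1 gives the answer.

| Risks | Target only | Shuffled | Unordered tasks | Ordered tasks |
|---|---|---|---|---|
| Weakly convex | $mT^2n$ | $\min\{m,Tn\}\,T^2n$ | $T^2n$ | $Tn$ |
| Lipschitz only | $mT^2n$ | $mT^2n$ | $(m+T)\,Tn$ | $mTn$ |

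Table 1: Minimax total sample size, up to logarithmic factors, under the assumptions of Theorem 2.1. Here $n=(\rho r/\epsilon)^2$.

The contributions are the following.

1. We give an algorithm that learns the target whenever some ordered subset of a pool of $M$ tasks is an $(r,\alpha)$-curriculum of length at most $T$. For weakly convex risks it uses $\tilde O(MTn)$ examples in any dimension. At $M=T$ this is optimal. It is also the cost of comparing just two models at distance $Tr$ on the target.

2. We prove matching lower bounds. In the minimax sense, the order is worth a factor $T$ for weakly convex risks, and a factor $1+T/m$ for Lipschitz risks. In particular, the nonconvex bound of Arora et al. is optimal up to logarithms.

3. We show that the division into tasks can matter far more than the order. For weakly convex risks, unordered tasks allow learning with polynomially many loss and gradient evaluations. The same data without task identities can require $2^{\Omega(\min\{m,Tn\})}$ evaluations.

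Several ingredients come from elsewhere. Keeping the best model for each task and trying it on other tasks is the idea behind MAP-Elites and POET [Mouret and Clune, 2015, Wang et al., 2019]. Random vertices that hit every long path are a standard tool in graph algorithms [Ullman and Yannakakis, 1991, Zwick, 2002]. Our recursion resembles those of Savitch [1970] and Barnes et al. [1998], which save memory; here it saves samples. The testing bounds use the second-moment method [Ingster and Suslina, 2003].

**Paper Organization.** Section 2 defines the four models and states the main theorem. Section 3 derives the elementary upper bounds. Section 4 presents the algorithm for an unknown order, and Section 5 the lower bounds. Complete proofs are in the appendices.

## 2 Problem Setup

**Notation.** Norms are Euclidean, and $B(w,R)$ is a closed ball. We fix $\alpha\in(0,1)$, and constants may depend on $\alpha$ only. The notation $\tilde O$ also hides factors polylogarithmic in $n$, $1/\delta$ and the number of tasks. It hides no dependence on $m$.

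**General Learning Problem.** A task consists of a distribution $\mathcal D$ and a loss $\ell(z;w)$ that is $\rho$-Lipschitz in $w\in\mathbb R^m$. Its risk $L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(z;w)$ is finite and bounded below. Its excess risk is $\varepsilon(w)=L(w)-\inf L$. Drawing an example reveals the function $\ell(z;\cdot)$.

**$(r,\alpha)$ Condition of the Curriculum.** Fix an initial point $w_0$ and an accuracy $\epsilon$. Tasks $1,\dots,T$ form an *$(r,\alpha)$-curriculum* if $\min_{B(w_0,r)}\varepsilon_1\le\alpha\epsilon$ and, for $t\ge2$,

$$\min_{w'\in B(w,r)}\varepsilon_t(w')\le\alpha\,\varepsilon_{t-1}(w)\qquad\text{whenever }\varepsilon_{t-1}(w)\le\epsilon. \tag{1}$$

Task $T$ is the *target*, and the others are *sources*. This is the local form of the condition, which Arora et al. identify as the one that is needed. Our lower bounds are for this form, not for the stronger requirement that (1) hold at every $w$. We write

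$$\gamma=(1-\alpha)\epsilon,\qquad l=\gamma/r^2,\qquad n=(\rho r/\epsilon)^2,$$

and assume $n\ge1$.

The *Lipschitz class* contains all such curricula. The *weakly convex class* contains those in which every $L_t+\frac l2\|\cdot\|^2$ is convex. This is an assumption on population risks, not on individual losses. It holds for $H$-smooth risks whenever $Hr^2\le\gamma$, and it permits many spurious minima in $B(w_0,Tr)$.

**Four Models of Access.** The learner knows $m,T,\rho,r,\alpha,\epsilon,w_0$. It chooses its draws adaptively and may always draw from the target.

- **Target only:** no other data are available.
- **Shuffled:** it may draw from the uniform mixture of the sources, without being told which source produced an example.
- **Unordered:** it may draw from any source, but the names of the sources are permuted arbitrarily.
- **Ordered:** it may draw from any source and knows the order.

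The *minimax sample complexity* is the least $N$ such that some learner, drawing at most $N$ examples in total, achieves $\varepsilon_T(\hat w)\le\epsilon$ with probability at least $2/3$ on every instance of the class.

**Theorem 2.1.** There is a constant $C$ such that, if $T\ge C$, $n\ge C$ and $m\ge C\log T$, each of the eight minimax sample complexities lies between $1/C$ and $C\log^C(Tn)$ times its entry in Table 1.

The upper bounds are Proposition 3.3 and Corollary 4.2. The lower bounds are Theorems 5.1–5.3.

## 3 Warm-up: Fine-tuning and Validation

Call $w$ *ready* for a task if some point of $B(w,r)$ has excess risk at most $\alpha\epsilon$. We use a routine $\mathrm{Tune}(w)$ that returns a point of $B(w,r)$. It *fails* if $w$ is ready and the output has excess risk above $\epsilon-\gamma/4$.

**Lemma 3.1.** (a) Suppose the risk is $l$-weakly convex. For each fixed $w$, projected SGD with the biased regularizer $\frac l2\|\cdot-w\|^2$ and $O(n\log(2/\delta))$ examples fails with probability at most $\delta$.

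(b) For any task and any $R\ge r$, take one batch of size $O(n(m\log(3nR/r)+\log(2/\delta)))$. With probability at least $1-\delta$, empirical risk minimization over $B(w,r)$ fails for no $w\in B(w_0,R)$.

The two parts adapt Theorem 3.2 and Lemma 5.1 of Arora et al. We use (a) as Tune for the weakly convex class and (b) for the Lipschitz class.

**Lemma 3.2.** Fix $Q$ models in a ball of radius $R$. Given at least $8(\rho R/\eta)^2\ln(2Q/\delta)$ examples, the model with least empirical risk has risk within $\eta$ of the best of them, with probability at least $1-\delta$.

**Proposition 3.3.** The upper bounds of Table 1 hold in the target-only, shuffled and ordered models.

The direct approach to an unknown order is to try all $(T-1)!$ orders and validate on the target. Lemma 3.2 then gives $\tilde O(T^3n)$ examples. Keeping one best model per task is no cheaper: candidates may be $Tr$ apart, so each of the $T$ tasks needs about $T^2n$ validation examples. To reach $T^2n$ in total, most tasks must never be asked to compare distant models.

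## 4 Curriculum Learning with an Unknown Order

Consider a pool of $M$ tasks, one of which is marked as the target. Suppose some sequence of at most $T$ distinct tasks, ending at the target, is an $(r,\alpha)$-curriculum, where $2\le T\le M$. The other tasks are arbitrary $\rho$-Lipschitz tasks.

The algorithm assigns comparisons at distance $b^jr$ to a random fraction of about $b^{-j}$ of the tasks. Fix an integer $2\le b\le2T$ and $\delta\in(0,1)$, and set

$$K=\lceil\log_b2T\rceil,\qquad g_j=\Big\lfloor\frac{b^j}{2K}\Big\rfloor,\qquad p_j=\min\Big\{1,\frac{\ln(2KT/\delta)}{g_j+1}\Big\}.$$

Permute the pool uniformly at random. For $j<K$, let the set of *checkpoints* $\mathcal R_j$ consist of the first $\lceil p_jM\rceil$ tasks and the target. Let $\mathcal R_K$ contain only the target. These sets are nested, and $\mathcal R_0$ is the whole pool.

Let $\delta_0=\delta/(6(bM)^{K+1})$. Draw the following batches independently.

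- **Validation.** For $0\le j<K$, $0\le q<b^{K-j}$ and $k\in\mathcal R_j$, draw a batch $S_{j,q,k}$ from task $k$. Its size is given by Lemma 3.2 with $R=b^{j+1}r$, $\eta=\gamma/(4K)$, $Q=bM$ and failure probability $\delta_0$.
- **Training.** In the weakly convex case, draw a batch $S^{\rm tr}_{q,k}$ for every task $k$ and every $0\le q<b^K$, as in Lemma 3.1(a). In the Lipschitz case, draw one batch per task as in Lemma 3.1(b) with $R=b^Kr$, and use it for all $q$. Both use failure probability $\delta_0$.

**Algorithm 1** Checkpoint Search

```
Search(j, q, w):                 returns one model for each task in R_j
  if j = 0:
      return Tune(w) on S^tr_{q,k}, for every task k
  F = (w);  C_k = empty list, for every k in R_{j-1}
  for i = 0, ..., b-1:
      for each v in F:
          run Search(j-1, bq+i, v)
          append its model for k to C_k, for every k in R_{j-1}
      for each k in R_{j-1}:
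          v_k = member of C_k with least empirical risk on S_{j-1, bq+i, k}
      F = (v_k : k in R_{j-1})
  return (v_k : k in R_j)

Output: the model for the target returned by Search(K, 0, w_0).
```

Calls with the same indices $(j,q)$ share their batches. The search can therefore branch without drawing more data.

**Theorem 4.1.** With probability at least $1-\delta$, the output of Algorithm 1 has excess risk at most $\epsilon$ on the target. The algorithm calls Tune at most $2bTM^{K+1}$ times. It draws $\tilde O(b^3MTn)$ examples when the hidden curriculum is in the weakly convex class, and $\tilde O(b^3MTn+Mmn)$ examples for the Lipschitz class.

*Proof Sketch.* Checkpoints of level $j$ occur in every stretch of $g_j+1$ tasks of the hidden curriculum. By induction, a call of level $j$ that starts from an accurate model returns accurate models for all checkpoints in the next $b^j/2$ positions. A winning model may have come through irrelevant tasks. This is harmless, because (1) applies to every accurate model, whatever its history.

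At level $j$ there are about $M/b^j$ checkpoints. Each needs about $T/b^j$ fresh batches of size about $b^{2j}n$. The product is $MTn$ at every level. ∎

**Corollary 4.2.** Taking $b=2$ and $M=T$ gives the unordered upper bounds in Table 1, with $T^{O(\log T)}$ calls to Tune. For fixed $\xi\in(0,1]$ and the weakly convex class, taking $b=\lceil T^{\xi/3}\rceil$ gives $\tilde O(MT^{1+\xi}n)$ examples. Then $K\le3/\xi+2$, so the number of loss and gradient evaluations is polynomial in $M$, $n$ and $\log(1/\delta)$.

The algorithm never tests condition (1), and it need not recover the hidden order.

## 5 Lower Bounds for Curriculum Learning

Throughout this section, $T$, $n$ and $m/\log T$ exceed a sufficiently large constant. A lower bound for the weakly convex class also applies to the Lipschitz class.

**Theorem 5.1.** In the unordered model, $\Omega(T^2n)$ examples are necessary, even for convex losses.

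In the hard instance, the same sources can be ordered to end on either side of $w_0$. Only the target can tell which side is right.

**Theorem 5.2.** In the ordered model, $\Omega(Tn)$ examples are necessary for the weakly convex class, and $\Omega(mTn)$ for the Lipschitz class.

Here the minimizer leaves $w_0$ at an unknown time $s$, and spurious minima imitate every other departure. An example from task $t>s$ carries information of order $1/(n(t-s)^2)$ about that departure. This is summable over $s$, so each example supplies $O(1/n)$ information in total, while $\Omega(T)$ departure times must be examined.

**Theorem 5.3.** Let $D=\min\{m,Tn\}$ for the weakly convex class in the shuffled model. Let $D=m$ for the Lipschitz class in the shuffled model, and for either class in the target-only model. In each case, $\Omega(DT^2n)$ examples are necessary. A learner that accesses target losses only through values and derivatives at chosen points needs $2^{\Omega(D)}$ evaluations, however many examples it draws.

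For the shuffled model we construct $2^{\Omega(D)}$ curricula whose targets have distant minimizers, but whose source mixtures are identical.

## 6 Conclusion

For weakly convex risks under the local $(r,\alpha)$ condition, access to the individual tasks removes the dimension from the sample complexity, and their order removes a further factor $T$. For general Lipschitz risks, the order helps by more than logarithmic factors only when the curriculum is longer than the dimension.

We do not know whether $\tilde O(T^2n)$ examples suffice in polynomial time. We have also not determined the optimal rates for $M\gg T$, for $\alpha\to1$, or for losses whose range is much smaller than $\rho Tr$.

## References

E. Abbe, E. Cornacchia, and A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

R. Arora, Y. Wang, and K. Zhang. When does curriculum learning help? A theoretical perspective. *NeurIPS*, 2025.

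G. Barnes, J. Buss, W. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing*, 1998.

Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. *ICML*, 2009.

A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

O. Cohen, R. Meir, and N. Weinberger. Statistical curriculum learning: An elimination algorithm achieving an oracle risk. arXiv:2402.13366, 2024.

M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

M. Medvedev, I. Attias, E. Cornacchia, T. Misiakiewicz, G. Vardi, and N. Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.

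J.-B. Mouret and J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.

A. Pentina, V. Sharmanska, and C. Lampert. Curriculum learning of multiple tasks. *CVPR*, 2015.

W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 1970.

J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 1991.

R. Wang, J. Lehman, J. Clune, and K. Stanley. Paired open-ended trailblazer (POET). arXiv:1901.01753, 2019.

X. Wu, E. Dyer, and B. Neyshabur. When do curricula work? *ICLR*, 2021.

Z. Xu and A. Tewari. On the statistical benefits of curriculum learning. *ICML*, 2022.

U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *Journal of the ACM*, 2002.

## A Missing Proofs in Section 3

*Proof of Lemma 3.1.* (a) To handle nondifferentiable losses, let $\zeta$ be uniform on $B(0,\gamma/(16\rho))$, and define

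$$G(v)=\mathbb E_\zeta L(v+\zeta)+\tfrac l2\|v-w\|^2.$$

This function is convex. Lipschitz functions are differentiable almost everywhere, and $\nabla\ell(z;v+\zeta)+l(v-w)$ is an unbiased estimate of $\nabla G(v)$. On $B(w,r)$ its norm is at most $\rho+lr\le2\rho$.

Run $N$ steps of SGD from $w$, projected onto $B(w,r)$, with step size $r/(2\rho\sqrt N)$. Let $\bar v$ be the average iterate. Suppose $w$ is ready, and let $w'\in B(w,r)$ have excess risk at most $\alpha\epsilon$. The linearized regret against $w'$ is at most $2\rho r\sqrt N$. Replacing the estimates by true gradients adds a martingale with increments at most $8\rho r$ in absolute value. By Azuma's inequality and convexity, with probability at least $1-\delta$,

$$G(\bar v)-G(w')\le\frac{2\rho r+8\rho r\sqrt{2\ln(1/\delta)}}{\sqrt N}\le\frac\gamma8$$

for a suitable $N=O(n\log(2/\delta))$. Smoothing changes $L$ by at most $\gamma/16$, and the regularizer lies in $[0,\gamma/2]$. Hence $\varepsilon(\bar v)\le\alpha\epsilon+3\gamma/4=\epsilon-\gamma/4$.

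(b) Lemma 5.1 of Arora et al. [2025] states the following. Fix a center $c$ and a radius $s$, and let $\hat L$ be the empirical risk on at least $8(s\rho/\eta)^2(\ln(2/\delta')+m\ln(8s\rho/\eta+1))$ examples. Then, with probability at least $1-\delta'$,

$$\sup_{v\in B(c,s)}|(\hat L-L)(v)-(\hat L-L)(c)|\le\eta.$$

Apply this with $s=2r$ and $\eta=\gamma/4$ at every point of an $r$-net of $B(w_0,R)$. The net has at most $(3R/r)^m$ points, so take $\delta'=\delta(3R/r)^{-m}$. For $w\in B(w_0,R)$, the ball $B(w,r)$ lies in some $B(c,2r)$. If $w$ is ready, the empirical minimizer over $B(w,r)$ therefore has excess risk at most $\alpha\epsilon+\gamma/2$. ∎

*Proof of Lemma 3.2.* Let $c$ be the center of the ball. For each model $v$, the variable $\ell(z;v)-\ell(z;c)$ lies in $[-\rho R,\rho R]$. By Hoeffding's inequality and a union bound, all $Q$ empirical means are within $\eta/2$ of their expectations with probability at least $1-\delta$. ∎

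*Proof of Proposition 3.3.* **Ordered.** Apply Tune to the tasks in order, with fresh batches and failure probability $1/(12T)$ each. The point $w_0$ is ready for task 1. By (1), each successful output is ready for the next task. The final excess risk is at most $\epsilon-\gamma/4$ with probability at least $11/12$. The total cost is $\tilde O(Tn)$ or $\tilde O(mTn)$.

**Target only.** Iterating (1) gives a point of $B(w_0,Tr)$ with target excess risk at most $\alpha\epsilon$. Minimize the empirical risk over this ball. The quoted lemma, with $s=Tr$ and $\eta=\gamma/2$, shows that $\tilde O(mT^2n)$ examples suffice.

**Shuffled.** The target-only bound still applies. It remains to prove the bound $\tilde O(T^3n^2)$ for the weakly convex class. Let $n_1=\tilde O(n)$ be the batch size of the ordered learner. Draw $N_1=O(T(n_1+\log T))$ examples from the mixture. By a Chernoff bound, every source occurs at least $n_1$ times with probability at least $11/12$. Conditional on the hidden source indices, the first $n_1$ examples of each source form independent batches with the correct laws.

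Run the ordered learner on every assignment of the drawn examples to $T-1$ batches, followed by one target batch. There are at most $N_1^{Tn_1}$ assignments, and all outputs lie in $B(w_0,Tr)$. The correct assignment gives excess risk at most $\epsilon-\gamma/4$ with probability at least $11/12$. Select among the outputs by Lemma 3.2, with $\eta=\gamma/4$ and $\delta=1/12$. This takes $O(T^2n\cdot Tn_1\log N_1)$ target examples. ∎

## B Missing Proofs in Section 4

*Proof of Theorem 4.1.* Write the hidden curriculum as $\pi(1),\dots,\pi(T')$, with $T'\le T$.

**Checkpoints.** A fixed set of $g_j+1$ distinct tasks avoids $\mathcal R_j$ with probability at most $(1-p_j)^{g_j+1}\le\delta/(2KT)$. So the following holds with probability at least $1-\delta/2$.

(E1) For each $j<K$, any $g_j+1$ consecutive tasks of $\pi$ include a member of $\mathcal R_j$.

**Accuracy of all calls.** Every model handled by a level-$j$ call lies within $b^jr$ of its input. This is true for Tune. At level $j\ge1$, each of the $b$ rounds increases the largest distance by at most $b^{j-1}r$. Also, every list $C_k$ has at most $bM$ members.

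View the pairs $(j,q)$ as nodes of a $b$-ary tree, where $(j,q)$ has children $(j-1,bq+i)$ for $0\le i<b$. Attach $S_{j,q,k}$ to node $(j,q)$. In the weakly convex case, attach $S^{\rm tr}_{q,k}$ to the leaf $(0,q)$. In the Lipschitz case, condition on the training batches. Induction along a depth-first traversal gives two facts.

- The input of any call indexed $(j,q)$ depends only on batches in subtrees strictly to the left of that node.
- Its outputs depend, in addition, only on training batches in its subtree and on validation batches of its proper descendants.

The batch $S_{j,q,k}$ compares outputs of calls indexed by $(j,q)$ and its left siblings. It is therefore independent of every list that it compares. In the weakly convex case, each training batch is likewise independent of every input on which it is used.

The algorithm calls Tune at most $M(bM)^K$ times and makes at most $2(bM)^K$ selections. Apply Lemma 3.2 to each selection. Apply Lemma 3.1(a) to each call of Tune on a task of $\pi$, or Lemma 3.1(b) to each such task. By the choice of $\delta_0$, the following holds with probability at least $1-\delta/2$.

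(E2) No call of Tune on a task of $\pi$ fails. Every selected model has risk within $\gamma/(4K)$ of the best in its list.

**Progress.** Assume (E1) and (E2). Define

$$H_0=1,\qquad H_{j+1}=b(H_j-g_j),\qquad e_j=\epsilon-\frac\gamma4+\frac{j\gamma}{4K}.$$

By induction, $H_j\ge b^j(1-j/(2K))$ for $j\le K$. Thus $H_K\ge T$, and $H_j-g_j$ is a positive integer for $j<K$.

Call $w_0$ *good at time* $0$. Call $w$ *good at time* $s\ge1$ if $\varepsilon_{\pi(s)}(w)\le\epsilon$. A model that is good at time $s<T'$ is ready for $\pi(s+1)$.

*Claim.* Suppose the input of a level-$j$ call is good at time $s$. If $s<t\le\min\{s+H_j,T'\}$ and $\pi(t)\in\mathcal R_j$, then the model returned for $\pi(t)$ has excess risk at most $e_j$.

For $j=0$ this follows from (E2). Assume the claim for $j$, and consider a call of level $j+1$ and a position $t$ as in the claim.

Set $s_0=s$. While $t-s_i>H_j$, use (E1) to choose

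$$s_{i+1}\in[s_i+H_j-g_j,\ s_i+H_j]\quad\text{with }\pi(s_{i+1})\in\mathcal R_j.$$

Once $t-s_i\le H_j$, set $s_{i+1}=t$ and stop. Note that $\pi(t)\in\mathcal R_{j+1}\subseteq\mathcal R_j$. Every hop except the last advances by at least $H_j-g_j$ and stays below $t$. Since $t-s\le b(H_j-g_j)$, there are at most $b$ hops.

At the start of round $0$, the list $F$ contains a model that is good at time $s_0$. Suppose that at the start of round $i$ it contains one that is good at time $s_i<t$. By the claim for level $j$, this round adds a model of excess risk at most $e_j$ to $C_{\pi(s_{i+1})}$. By (E2), the selected model has excess risk at most $e_{j+1}\le\epsilon$. So the next $F$ contains a model that is good at time $s_{i+1}$.

Consequently, $C_{\pi(t)}$ receives a model of excess risk at most $e_j$ in one of the $b$ rounds. Lists only grow, so the selection in the last round has excess risk at most $e_{j+1}$. This proves the claim. Taking $j=K$, $s=0$ and $t=T'$ gives the stated guarantee, because $e_K=\epsilon$.

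**Cost.** We have $b^K<2bT$, which gives the bound on calls to Tune. For $j<K$ we have $b^j<2T\le2M$ and $p_j\le2K\ln(2KT/\delta)/b^j$. Hence $|\mathcal R_j|=\tilde O(M/b^j)$. Since $\ln(1/\delta_0)$ is polylogarithmic, validation at level $j$ uses

$$\tilde O(M/b^j)\cdot b^{K-j}\cdot\tilde O(b^{2j+2}n)=\tilde O(b^3MTn)$$

examples. There are $K=O(\log T)$ levels. Training uses $\tilde O(Mb^Kn)$ examples in the weakly convex case and $\tilde O(Mmn)$ in the Lipschitz case. ∎

## C Missing Proofs in Section 5

Translate and rescale so that $w_0=0$ and $r=\epsilon=1$. Then $\rho=\sqrt n$ and $l=1-\alpha$. The letter $C$ denotes constants that depend only on $\alpha$.

### C.1 Unordered Tasks

*Proof of Theorem 5.1.* All losses depend only on the first coordinate $x$ of $w$. Let $h=\lfloor(T-2)/4\rfloor$ and $s\in\{\pm1\}$. Let $x_1,\dots,x_{T-1}$ be $s/2$ times the sequence

$$-1,-2,\dots,-h,\ -h,\dots,-1,\ 0,\ 1,1,2,2,\dots,h,h,$$

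preceded by enough zeros. Source $t$ has the deterministic loss $\sqrt{1+64(x-x_t)^2}$. Its $1$-optimal points satisfy $|x-x_t|\le1/4$. The multiset of sources does not depend on $s$, so the two instances can be given identical pools of sources.

Let $c=h/2$. Define $f(x)=x^2/(2c)$ for $|x|\le c$, and $f(x)=|x|-c/2$ otherwise. The target loss is

$$\ell_T(z;w)=\frac4cf(x)-\frac\rho2zx,\qquad z\in\{\pm1\},\qquad\mathbb Ez=\frac{8s}{c\rho}.$$

All losses are convex and $\rho$-Lipschitz. The target risk $\frac4c(f(x)-sx)$ has minimum $-2$, attained at $x=sc=x_{T-1}$. So every $1$-optimal point of a task is within distance $1$ of a minimizer of the next, and $w_0$ is within distance $1$ of a minimizer of the first. Both instances are therefore curricula.

The target excess risk is at least $2$ when $sx\le0$. A successful learner thus determines $s$, and only the signs $z$ depend on $s$. Their two laws have relative entropy $O(1/(c\rho)^2)$. By Pinsker's inequality, $\Omega(c^2\rho^2)=\Omega(T^2n)$ examples are needed. ∎

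### C.2 Tools

**Centered risks.** Say that a risk is *centered at* $c$ if all its $1$-optimal points lie in $B(c,1/4)$. Suppose $L_t$ is centered at $c_t$, where $c_0=0$ and $\|c_t-c_{t-1}\|\le1/2$. Then $L_t$ has a minimizer in $B(c_t,1/4)$, and the tasks form an $(r,\alpha)$-curriculum.

**Directions.** Call a set of unit vectors *separated* if its pairwise distances are at least $1/2$. For distinct $u,u'$ in such a set and $x,y\ge0$,

$$\|xu-yu'\|^2=(x-y)^2+xy\|u-u'\|^2\ge(x+y)^2/16. \tag{2}$$

We use the Gilbert–Varshamov bound in the following form. Over an alphabet of size $q\ge2$, there is a code of length $d$ with Hamming distance at least $d/4$ and at least $q^{d/6}$ words. In particular, $\{\pm1\}^k/\sqrt k$ contains at least $2^{k/6}$ vectors at pairwise distance at least $1$.

**Wells.** Choose an integer $a$ and a smooth $\psi\ge0$ such that $\psi(y)=128y$ on $[0,1]$, $\psi'\ge-l/2$ everywhere, and $\psi=0$ on $[a,\infty)$. Set $\omega(x)=-\int_{\|x\|}^\infty\psi$. Its Hessian has eigenvalues $\psi'(\|x\|)$ and $\psi(\|x\|)/\|x\|$. So $\omega$ is supported in $B(0,a)$, it is bounded by $C$ together with its first two derivatives, and

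$$\nabla^2\omega\succeq-\tfrac l2I,\qquad\omega(x)\ge\omega(0)+64\min\{1,\|x\|^2\}. \tag{3}$$

For the weakly convex class, set $V=\omega$ and $a'=a$. For the Lipschitz class, set $V(x)=\omega(32ax)$ and $a'=1/32$. In both cases $V$ is supported in $B(0,a')$ and satisfies the growth bound in (3).

**Plateaus.** Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. For $\|c\|\ge16a'$, let

$$\chi_c(w)=\chi\big(8(w-c)/\|c\|\big).$$

This function is supported in $B(c,\|c\|/8)$, equals $1$ on the support of $V(\cdot-c)$, and is $(C/\|c\|)$-Lipschitz. Enlarging $a$ if necessary, we have $\|2\nabla^2\chi_c\|\le l/2$ in the weakly convex case.

By (2), plateaus on distinct separated rays have disjoint supports. The support of a plateau is also disjoint from that of any well $V(\cdot-c')$ centered at the origin or on another such ray.

**Lemma C.1.** Let $\Theta$ be a set of $Q$ hypotheses. Suppose each example is a vector of independent signs, including a coordinate $z_\theta$ for every $\theta\in\Theta$. Under $P_0$ all signs are fair. Under $P_\theta$, the coordinate $z_\theta$ has mean $b_t\in[0,1]$ in task $t$, and the other signs are fair. For an adaptive learner with a bounded number of draws, let $I$ be the sum of $b_t^2$ over its draws. If the events $E_\theta$ are disjoint and determined by its output, then

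$$\frac1Q\sum_\theta P_\theta(E_\theta)\le\frac{\mathbb E_0I}{\ln(1+Q/100)}+\frac{P_0(\bigcup_\theta E_\theta)}Q+\frac15.$$

*Proof.* Let $\tau=\ln(1+Q/100)$. Halt the learner when it requests a draw that would take $I$ above $\tau$, and call this event $A$. By Markov's inequality, $P_0(A)\le\mathbb E_0I/\tau$.

The likelihood ratio of the halted run is $Z_\theta=\prod(1+b_tz_\theta)$, with one factor per draw. Under $P_0$, the processes $Z_\theta$, $Z_\theta Z_{\theta'}$ for $\theta\ne\theta'$, and $Z_\theta^2/\prod(1+b_t^2)$ are martingales. So the variables $Z_\theta-1$ are orthogonal, with second moments at most $e^\tau-1=Q/100$. It follows that

$$\frac1Q\sum_\theta P_\theta(A)\le P_0(A)+\mathbb E_0\Big|\frac1Q\sum_\theta(Z_\theta-1)\Big|\le P_0(A)+\frac1{10}.$$

By Cauchy–Schwarz, $P_\theta(E_\theta\setminus A)\le P_0(E_\theta)+\sqrt{QP_0(E_\theta)/100}$. Disjointness gives $\sum_\theta\sqrt{P_0(E_\theta)}\le\sqrt Q$. Averaging over $\theta$ and adding the two bounds proves the lemma. ∎

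### C.3 Ordered Tasks

*Proof of Theorem 5.2.* Let $J=32a'$. Take $Q=1$ for the weakly convex class. Take $Q=\lfloor2^{m/6}/T\rfloor=2^{\Omega(m)}$ for the Lipschitz class, where $J=1$.

From one separated set in $\mathbb R^m$, choose disjoint subsets $U_s$ of size $Q$ for the integers $0\le s\le T/2$. A hypothesis is a pair $\theta=(s,u)$ with $u\in U_s$. Its path is $c_t^\theta=(t-s)_+u/2$. Define

$$L_t^0=V+\sum_{\theta:\,t-s\ge J}\big(V(\cdot-c_t^\theta)+2\chi_{c_t^\theta}\big),$$

$$\Delta_t^\theta=\begin{cases}0,&t\le s,\\V(\cdot-c_t^\theta)-V,&0<t-s<J,\\-4\chi_{c_t^\theta},&t-s\ge J.\end{cases}$$

Under $\theta$, the risk of task $t$ will be $L_t^0+\Delta_t^\theta$. This is a sum of pieces with disjoint supports, each of the form $V(\cdot-c)$ or $V(\cdot-c)\pm2\chi_c$. The piece at $c_t^\theta$ is deeper than every other piece by at least $2$. By the growth bound in (3), the risk is centered at $c_t^\theta$. When $V=\omega$, it is also $l$-weakly convex.

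An example is a vector of independent signs $(z_\theta)$, with loss

$$\ell_t(z;\cdot)=L_t^0+\sum_{\theta:\,s<t}\frac{z_\theta}{\beta_{t-s}}\Delta_t^\theta,\qquad\beta_j=\frac{C_1}{\rho j}.$$

Under $\theta=(s,u)$, the sign $z_\theta$ has mean $\beta_{t-s}$ in each task $t>s$. All other signs are fair. This gives the required risks.

Each $\Delta_t^\theta$ with $s<t$ is $C/(t-s)$-Lipschitz. At any point, at most $Q(J-1)+1=J$ of them have nonzero gradient. So the loss is $(C+JC\rho/C_1)$-Lipschitz. With $C_1=2JC$ and $\rho$ large, this is at most $\rho$, and $\beta_1\le1$.

Let $E_\theta$ be the event $\|\hat w-c_T^\theta\|\le1/4$. Success under $\theta$ implies $E_\theta$. These events are disjoint by (2), because $\|c_T^\theta\|\ge T/4$.

Apply Lemma C.1 to the hypotheses with departure time $s$, and write $I_s$ for the corresponding sum. For a learner with at most $N$ draws,

$$\sum_sI_s\le N\sum_{j\ge1}\beta_j^2\le2N\beta_1^2.$$

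There are at least $T/2$ values of $s$. Averaging over them gives

$$\frac23\le\frac{4N\beta_1^2}{T\ln(1+Q/100)}+\frac2T+\frac15.$$

Hence $N=\Omega(Tn\ln(1+Q/100))$, which gives both bounds. ∎

### C.4 Target-only and Shuffled Data

**Lemma C.2.** Consider $Q\ge10$ paths $0=c_0^\theta,\dots,c_T^\theta$ with steps of length at most $1/2$. Suppose their endpoints have norm at least $T/4$ and distinct, separated directions. Suppose the sources have risks centered at $c_t^\theta$, and the law of the source data available to the learner does not depend on $\theta$. Then there are $l$-weakly convex targets completing these curricula for which $\Omega(T^2n\log Q)$ examples are necessary. With access only to values and derivatives of target losses, $\Omega(Q)$ evaluations are necessary.

*Proof.* Take $T\ge64a$, and use the target loss

$$\ell_T(z;\cdot)=\sum_\theta\Big(\omega(\cdot-c_T^\theta)-\frac2\beta z_\theta\chi_{c_T^\theta}\Big),\qquad\beta=\frac C{\rho T}.$$

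The summands have disjoint supports, so the loss is $\rho$-Lipschitz for a suitable $C$. Under $\theta$, let $z_\theta$ have mean $\beta$, and let the other signs be fair. The risk is $l$-weakly convex and centered at $c_T^\theta$.

The source data can be treated as internal randomness of the learner. Lemma C.1, with $I\le N\beta^2$, then gives $N=\Omega(\beta^{-2}\log Q)$.

For the second statement, couple $P_\theta$ and $P_0$ so that only the coordinates $z_\theta$ differ. The two runs agree until an evaluation falls in the support of $\chi_{c_T^\theta}$. Success requires the output to fall there as well. Under $P_0$, the output and $q$ evaluations meet at most $q+1$ of these supports. So the average success probability is at most $(q+1)/Q$. ∎

The next lemma makes the source mixture independent of $\theta$.

**Lemma C.3.** Let $\mathcal G_0,\dots,\mathcal G_k$ be finite families of bounded functions. Suppose every signed sum of the members of one family is $C_2$-Lipschitz. Let $q_0,\dots,q_k$ be positive probabilities. For $1\le t<T$, let $F_t^\theta=\sum_g\lambda_{t,g}^\theta\,g$, where

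$$\sum_{g\in\mathcal G_e}|\lambda_{t,g}^\theta|\le\frac{\rho q_e}{2C_2}\quad\text{for every }e.$$

Let $\bar F^\theta$ be the average of $F_t^\theta$ over $t$. Then there are $\rho$-Lipschitz sources with risks $F_t^\theta-\bar F^\theta$ whose uniform mixture does not depend on $\theta$.

*Proof.* The base law draws $e$ with probability $q_e$, and then fair signs $(z_g)_{g\in\mathcal G_e}$. The loss is $(\rho/C_2)\sum_{g\in\mathcal G_e}z_g\,g$. Give source $t$ the density

$$1+\frac{C_2}{\rho q_e}\sum_{g\in\mathcal G_e}(\lambda_{t,g}^\theta-\bar\lambda_g^\theta)z_g$$

with respect to the base law, where the bar denotes the average over $t$. This density is nonnegative, integrates to $1$, and gives the stated risk. Its average over $t$ is identically $1$. ∎

*Proof of Theorem 5.3.* In each case we apply Lemma C.2 with $\log Q=\Omega(D)$.

**Target only.** Take at least $2^{m/6}$ separated directions $u$, the paths $c_t=tu/2$, and the deterministic source losses $\omega(\cdot-c_t)$. These sources are $l$-weakly convex, and the learner sees no source data.

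**Shuffled, Lipschitz class.** Use the same paths and $F_t=V(\cdot-c_t)$, with $a'=1/32$. Distinct centers are at least $1/4$ apart, so these functions have disjoint supports. Apply Lemma C.3 with a single family. Since $|\bar F|\le C/T\le1/2$, every $1$-optimal point of $F_t-\bar F$ is $2$-optimal for $F_t$. By the growth bound in (3), the risk is centered at $c_t$.

**Shuffled, weakly convex class.** The wells are now wide, and exponentially many rays would make them overlap near the origin. We therefore let the paths branch gradually, and use a linear tilt to steer the minimizer at each branching point.

*Tilted wells.* Let $\omega_v(x)=\omega(x)-128\langle v,x\rangle\chi(x)$. There is an absolute constant $0<v_0<1/2$ such that $\nabla^2\omega_v\succeq64I$ on $B(0,1)$ whenever $\|v\|\le v_0$. For such $v$ we have $\nabla\omega_v(v)=0$, and $\omega_v=\omega$ outside $B(0,1)$. Thus

$$\nabla^2\omega_v\succeq-\tfrac l2I,\qquad\omega_v(x)-\omega_v(v)\ge\min\{32\|x-v\|^2,\,64\}. \tag{4}$$

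Set $R=8a/v_0$, and fix an integer $G>2Ra$.

*Paths.* Use $d$ disjoint blocks of $k$ coordinates, where $dk\le m$ and $dG\le T/4$. In each block, choose at least $2^{k/6}$ vectors of $\{\pm1\}^k/\sqrt k$ at pairwise distance at least $1$. With these vectors as the alphabet, take a code of length $d$ and distance at least $d/4$. Its words $\theta=(u_1,\dots,u_d)$ are the hypotheses. There are at least $2^{dk/36}$ of them.

Define the *nodes* $p_0=0$ and $p_i=p_{i-1}+Gu_i$. The point $c_t$ moves at speed $1/2$ along the edges through $p_0,\dots,p_d$, and then outward along the ray through $p_d$. The endpoints have norm at least $T/4$, and their directions are separated.

If $c_t=p_{i-1}+xu_i$ with $0<x<8a$, set

$$F_t(w)=R^2\omega_v\big((w-p_{i-1})/R\big),\qquad v=xu_i/R.$$

At all other times, use the *plain well* $F_t=\omega(\cdot-c_t)$. By (3) and (4), each $F_t$ is $(l/2)$-weakly convex, and its $2$-optimal points lie in $B(c_t,1/4)$.

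*Overlap.* Over all hypotheses, distinct nodes are at least $G$ apart. Hence the balls $B(p,Ra)$ that support the tilted wells are disjoint.

In the center of a plain well, every nonzero block is a positive multiple of an alphabet vector and has norm at least $8a$. By (2), two such centers within distance $2a$ have the same nonzero blocks and the same alphabet vectors. So the centers within distance $a$ of any point lie on one edge, or on a last edge and its outgoing ray. They are spaced $1/2$ apart along these segments, so there are at most $8a+2$ of them.

*Hiding the path.* Let $\mathcal G_0$ consist of all plain wells and the functions $R^2\omega((\cdot-p)/R)$ for non-final nodes $p$. For $1\le e\le k$, let $\mathcal G_e$ contain, for each non-final node $p=p_{i-1}$, the function

$$g_{p,e}(w)=-128R\,(w-p)_{i,e}\,\chi\big((w-p)/R\big),$$

where $(i,e)$ denotes coordinate $e$ of block $i$. By the overlap bounds, signed sums within a family are $C_2$-Lipschitz, with $C_2$ depending only on $\alpha$.

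Each $F_t$ uses one member of $\mathcal G_0$, with coefficient $1$. It uses at most one member of each other family, with coefficient at most $1/\sqrt k$ in absolute value. Lemma C.3 therefore applies with $q_0=1/2$ and $q_e=1/(2k)$, provided $k\le n/(16C_2^2)$.

For fixed $\theta$, the overlap bounds also show that any point lies in the supports of at most $C$ of the functions $F_t$. Each of these has value and Hessian bounded by $C$. For large $T$, it follows that $|\bar F|\le1/2$ and $\|\nabla^2\bar F\|\le l/2$. So the risks $F_t-\bar F$ are $l$-weakly convex and centered at $c_t$.

Finally, choose

$$k=\min\Big\{m,\Big\lfloor\frac n{16C_2^2}\Big\rfloor\Big\},\qquad d=\min\Big\{\Big\lfloor\frac mk\Big\rfloor,\Big\lfloor\frac T{4G}\Big\rfloor\Big\}.$$

Then $dk=\Omega(\min\{m,Tn\})$, and Lemma C.2 completes the proof. ∎
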